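# Data-driven Acceleration of MPC Below the Covering Number for Piecewise Affine and Semialgebraic Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control (MPC) can be accelerated by looking up inputs in a dataset of offline solutions. The known guarantees for this policy require the data to cover the state space, which takes order $\beta^{-n}$ points for a relative gap $\beta$ with $n$ states. We replace the covering number by an integral that measures, at each state, the directions in which the optimal law barely changes. We assume a discounted problem with Lipschitz dynamics, stage cost and cost-to-go, and a tightened problem that is feasible from every state. The gap is measured against that problem. We choose the dataset and use a large distance weight, and we need neither contraction nor continuity of the law. With $m<n$ inputs, the exponent $n$ falls to $(n+m)/2$ for continuous piecewise affine laws. Up to logarithms, it falls to $n-2$ for discontinuous piecewise affine laws if $n\ge 2m+3$, and to $n-1$ for semialgebraic laws if $n\ge m+3$. All three exponents are optimal in the worst case for the Euclidean lookup rule with a large distance weight.

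## 1. Introduction

MPC handles constraints by solving an optimal control problem at every sampling instant. When that solve is too slow, the work must be moved offline, and the main cost of the controller becomes the amount of data it stores.

Explicit MPC stores the affine pieces of the optimal law (Bemporad et al., 2002; Borrelli et al., 2017). Other methods fit the law with neural networks or kernels (Hertneck et al., 2018; Tokmak et al., 2023). Castellano, Pan and Mallada (2025), henceforth CPM, store solved instances and apply the input of a nearby one. Their main result, Theorem 2, bounds the relative gap by $\beta$ when the discounted dynamics contract, the data are closed under optimal transitions, and every state lies within $O(\beta)$ of a stored state. The last condition forces order $\beta^{-n}$ points. Pan, Castellano and Mallada (2026) extend the result to non-expert data. Their bound is again a covering number, and they leave its tightening to future work.

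We keep the online rule of CPM and change where the data are placed. Under Assumptions 1–3 below, our contributions are:

1. A feasibility and performance guarantee whose dataset size is an explicit integral. It is always $O(\beta^{-n})$, and it applies to any optimal law.
2. Smaller exponents for piecewise affine and semialgebraic laws with $m<n$.
3. Lower bounds that match these exponents for the Euclidean lookup rule with a large distance weight.

| Optimal law | Dimensions | Sufficient size | Necessary on some problem |
|---|---|---|---|
| Continuous piecewise affine | $n>m$ | $\beta^{-(n+m)/2}$ | $\beta^{-(n+m)/2}$ |
| Piecewise affine | $n\ge2m+3$ | $\beta^{-(n-2)}\log^2(1/\beta)$ | $\beta^{-(n-2)}$ |
| Semialgebraic | $n\ge m+3$ | $\beta^{-(n-1)}\log(1/\beta)$ | $\beta^{-(n-1-1/p)}$, any integer $p\ge1$ |

The benefit of stretching cells along level sets is known. Davydov (2012) and Davydov et al. (2020) obtain the exponent $(n+1)/2$ for smooth scalar functions on freely chosen convex partitions. Here the map has kinks or jumps, and the cells must arise from distances to stored points. Our flatness radii are modelled on the quantitative stratification of Cheeger and Naber (2013), and our gluing resembles the deformation onto skeleta of Federer and Fleming (1960).

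**Sections 2** and **3** state the problem and its conservative version. **Section 4** gives the new guarantee. **Section 5** describes the data collector and its sample complexity, and **Section 6** gives the lower bounds. Longer proofs are in the appendices.

## 2. Preliminaries

Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact, $c\ge0$ and $\gamma\in(0,1)$. Consider

$$J(x_0)=\min\sum_{t\ge0}\gamma^tc(x_t,u_t)\quad\text{s.t.}\quad x_{t+1}=f(x_t,u_t)\in\mathbb X,\quad u_t\in\mathbb U.\tag{1}$$

We write $J^\pi$ for the closed-loop cost of a policy $\pi:\mathbb X\to\mathbb U$. The policy is *recursively feasible* if $f(x,\pi(x))\in\mathbb X$ for all $x\in\mathbb X$. Norms are Euclidean and balls $\mathbb B(x,r)$ are closed.

**Assumption 1 (Lipschitz data).** The map $f$ is $L_f$-Lipschitz in $x$ and $L_u$-Lipschitz in $u$. The cost $c$ is $L_c$-Lipschitz.

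## 3. Offline solution strategy

As in CPM, the data come from a conservative problem. Fix $\varepsilon>0$ and let $\mathbb X_{-\varepsilon}=\{x:\mathbb B(x,\varepsilon)\subseteq\mathbb X\}$. Let $J_\varepsilon$ be the value of (1) with the constraint $x_{t+1}\in\mathbb X_{-\varepsilon}$.

**Assumption 2 (Feasibility).** The conservative problem is feasible from every $x_0\in\mathbb X$.

**Assumption 3 (Lipschitz cost-to-go).** $J_\varepsilon$ is $L_J$-Lipschitz on $\mathbb X$.

All Lipschitz constants are taken positive. Fix a stationary optimal law $\pi^\star$ of the conservative problem. Then $f(x,\pi^\star(x))\in\mathbb X_{-\varepsilon}$ and

$$J_\varepsilon(x)=c(x,\pi^\star(x))+\gamma J_\varepsilon(f(x,\pi^\star(x))).\tag{2}$$

Relative to CPM, we add $\gamma<1$ and a Lipschitz stage cost. We drop the condition $\gamma L_f<1$ and the closure of the data under transitions.

## 4. Nonparametric policy

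For $s\in\mathbb R^n$, let $\bar s$ be a nearest point of $\mathbb X$. A finite set of *keys* $x_i$ defines the dataset

$$\mathcal D=\{(x_i,u_i,J_i)\}_i,\qquad u_i=\pi^\star(\bar x_i),\quad J_i=J_\varepsilon(\bar x_i).$$

Keys may lie slightly outside $\mathbb X$. Remark 1 removes this allowance when $\mathbb X$ is a box.

**Definition 1 (Nonparametric policy, CPM).** For $\lambda>0$, set $\pi_{\mathcal D}(x)=u_\iota$, where $\iota$ is the first index minimizing $J_i+\lambda\|x-x_i\|$.

Given $\eta>0$, we call a policy *$\beta$-optimal* if

$$\sup_{x\in\mathbb X}\frac{J^\pi(x)-J_\varepsilon(x)}{J_\varepsilon(x)+\eta}\le\beta.\tag{3}$$

CPM obtain (3) when the balls $\mathbb B\big(x_i,\frac{\beta(J_i+\eta)}{(2+\beta)\lambda}\big)$ cover $\mathbb X$. We allow the selected key to be much farther away, provided its input is optimal near $x$ up to a small error. For a bounded map $G:\mathbb X\to\mathbb R^m$, let $\delta_G(x,u)$ be the distance from $(x,u)\in\mathbb R^{n+m}$ to the graph of $G$.

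### 4.1. Guaranteeing recursive feasibility

The next statement is a standard Bellman residual argument; compare Lincoln and Rantzer (2006). Put $L_A=L_c+L_J(1+\gamma L_f+\gamma L_u)$.

**Proposition 1 (Feasibility and policy evaluation).** Let Assumptions 1–3 hold. Suppose $\delta_{\pi^\star}(x,\pi(x))\le e$ on $\mathbb X$, with $(L_f+L_u)e\le\varepsilon$. Then $\pi$ is recursively feasible and $J^\pi\le J_\varepsilon+L_Ae/(1-\gamma)$.

*Proof.* The successor $f(x,\pi(x))$ is within $(L_f+L_u)e$ of the compact set $\mathbb X_{-\varepsilon}$, so it lies in $\mathbb X$. On pairs with successor in $\mathbb X$, the residual $c(x,u)+\gamma J_\varepsilon(f(x,u))-J_\varepsilon(x)$ is $L_A$-Lipschitz. It vanishes on the graph of $\pi^\star$ by (2), so it is at most $L_Ae$ along the closed loop. Summing with weights $\gamma^t$ gives the claim. ∎

### 4.2. Bounded suboptimality

**Definition 2 (Flatness radii).** Fix $h\in(0,1]$. For $x\in\mathbb R^n$ and $1\le j\le n$, let $r_j(x)$ be the largest $r\in[h,1]$ for which some $j$-dimensional subspace $W$ satisfies

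$$\delta_G(y+v,G(y))\le h\quad\text{whenever } y\in\mathbb X,\ \|y-x\|<r,\ v\in W,\ \|v\|\le\sqrt{hr}.\tag{4}$$

Define

$$\mathcal N_G(h)=\int_{\mathbb X+\mathbb B(0,1)}\ \prod_{j=1}^n\frac1{\sqrt{h\,r_j(x)}}\,dx.$$

Condition (4) always holds for $r=h$, and the largest $r$ exists by compactness. The radii are $1$-Lipschitz in $x$ and nonincreasing in $j$. Thus $\mathcal N_G(h)=O(h^{-n})$, and each direction that stays flat over a radius $r$ saves a factor $\sqrt{r/h}$.

**Theorem 1 (Sparse lookup).** There is a constant $C_n$, depending only on $n$, with the following property. For every compact $\mathbb X$, bounded $G$ and $h\in(0,1]$, there is a set $S\subset\mathbb X+\mathbb B(0,C_nh)$ with $|S|\le C_n\mathcal N_G(h)$ such that, for all $x\in\mathbb X$ and $s\in S$,

$$\|x-s\|\le\operatorname{dist}(x,S)+\tfrac13h^{3/2}\quad\Longrightarrow\quad\delta_G(x,G(\bar s))\le C_nh.$$

The proof is in Appendix B.1. Locally, we place keys on widely spaced hyperplanes normal to a flat direction and recurse inside each hyperplane. A key at the edge of such a pattern could have a cell pointing in the wrong direction. We remove these edges by folding each pattern onto its neighbors, one dimension at a time.

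**Theorem 2 (Performance guarantees).** Let Assumptions 1–3 hold, let $\beta,\eta>0$, and set

$$h=\min\Big\{1,\ \frac{\varepsilon}{C_n(L_f+L_u)},\ \frac{(1-\gamma)\beta\eta}{C_nL_A}\Big\}.$$

There is a dataset with $|\mathcal D|\le C_n\mathcal N_{\pi^\star}(h)$ such that, for every $\lambda\ge3L_J\operatorname{diam}(\mathbb X)h^{-3/2}$, the policy $\pi_{\mathcal D}$ is recursively feasible and $\beta$-optimal. If also $J_\varepsilon-J\le L\varepsilon$, then

$$\sup_{x\in\mathbb X}\frac{J^{\pi_{\mathcal D}}(x)-J(x)}{J(x)+\eta}\le\beta+\frac{L\varepsilon}\eta.$$

*Proof.* Take the keys from Theorem 1 with $G=\pi^\star$. The stored costs differ by at most $L_J\operatorname{diam}(\mathbb X)$, so $\|x-x_\iota\|\le\operatorname{dist}(x,S)+h^{3/2}/3$. Proposition 1 with $e=C_nh$ gives feasibility and $J^{\pi_{\mathcal D}}\le J_\varepsilon+\beta\eta$. Both bounds follow because costs are nonnegative. ∎

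## 5. Algorithms

The following procedure summarizes the construction in Appendix B.1.

> **Algorithm 1: Folded data collector**
>
> **Input:** $h$, the radii $r_j$, and subspaces that attain them.
>
> 1. Cover $\mathbb R^n$ by balls of radius proportional to $r_1$. Cut each by hyperplanes normal to a flat direction, at spacing proportional to $\sqrt{hr_1}$.
> 2. Repeat inside each hyperplane with $r_2$, and continue down to points.
> 3. Assemble the point sets from dimension $0$ up to $n$, using the folds in (7).
> 4. Keep the points that are nearest to some state of $\mathbb X$. For each kept point $s$, solve the conservative problem from $\bar s$.
>
> **Output:** The dataset of Theorem 2.

We call $\pi^\star$ *piecewise affine* if $\mathbb X$ is a convex polytope, cut by finitely many hyperplanes into open chambers on which $\pi^\star$ is affine. On chamber boundaries, $\pi^\star$ must take the value of some adjacent piece. Continuous laws of this kind arise in linear MPC, and discontinuous ones in hybrid MPC with piecewise linear costs (Borrelli et al., 2017).

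We call $\pi^\star$ *tame* if its graph is semialgebraic or, more generally, definable in an o-minimal expansion of the real field. This holds whenever the conservative problem reduces to a finite-horizon program with such data and ties are broken lexicographically.

**Theorem 3 (Sample complexity).** Fix $\eta$ and a problem satisfying Assumptions 1–3, with $d=n-m\ge1$. As $\beta\to0$, the dataset of Theorem 2 has the following size, with constants depending on the problem and $\eta$.

1. If $\pi^\star$ is continuous and piecewise affine, $|\mathcal D|=O(\beta^{-(n+m)/2})$.
2. If $\pi^\star$ is piecewise affine and $n\ge2m+3$, $|\mathcal D|=O(\beta^{-(n-2)}\log^2(1/\beta))$.
3. If $\pi^\star$ is tame, $|\mathcal D|=O(\beta^{-n+\min\{1,d/3\}})$, with an extra factor $\log(1/\beta)$ when $d=3$.

The first exponent halves when input errors cost only second order, as with quadratic costs and state constraints that never bind.

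**Corollary 1 (Quadratic costs).** In case 1, let $\mathbb U$ be a convex polytope. Suppose a function $Q$ on $\mathbb X\times\mathbb U$ equals $c+\gamma J_\varepsilon\circ f$ wherever $f\in\mathbb X$, has a continuous piecewise affine gradient $\nabla_uQ$, and is minimized over all of $\mathbb U$ at $\pi^\star(x)$. Then, for large $\lambda$, some dataset of size $O(\beta^{-(n+m)/4})$ gives a recursively feasible, $\beta$-optimal policy.

Both results are proved in Appendix B.2.

**Remark 1 (Boxes).** If $\mathbb X$ is a box, as in the experiments of CPM, the sizes in Theorem 3 and Corollary 1 are attained with all keys in $\mathbb X$. See Appendix B.3.

## 6. Lower bounds

**Theorem 4 (Optimality of the exponents).** Let $1\le m<n$, $\gamma\in(0,1)$, $\eta>0$, $\mathbb X=[-1,1]^n$, $f(x,u)=x/2$ and $\varepsilon=1/2$. The following problems exist and satisfy Assumptions 1–3.

1. A problem with a convex piecewise linear cost and a continuous piecewise affine law, on which every $\beta$-optimal $\pi_{\mathcal D}$ with $\lambda\ge2L_J$ has $|\mathcal D|=\Omega(\beta^{-(n+m)/2})$.
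2. For each integer $p\ge1$, a problem with semialgebraic cost and law, on which every $\beta$-optimal $\pi_{\mathcal D}$ with $\lambda>0$ has $|\mathcal D|=\Omega(\beta^{-(n-1-1/p)})$. For $p=1$ the law is piecewise affine.

The proof is in Appendix B.4. It allows arbitrary keys and arbitrary stored inputs.

## 7. Conclusions & Future work

Under Assumptions 1–3, the lookup policy needs polynomially less data than a cover whenever the law is tame and $m<n$. We identified the worst-case exponents for the three cases in the table.

The gain has a price. Algorithm 1 takes the flat subspaces as input, so our bounds count stored solutions and not the work of finding those subspaces. Adding arbitrary keys can void the guarantee. Our lower bounds concern Definition 1 only, and controllers that store gains or interpolate can be smaller. Learning the subspaces from few solves, and treating $\gamma=1$, are left open.

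## Appendix A. Harmless displacements

Here and in Appendix B.1, constants depend only on $n$. Define the pseudometric

$$\mu(x,y)=\sup_{u\in\mathbb R^m}\Big|\log\frac{h+\delta_G(x,u)}{h+\delta_G(y,u)}\Big|\le\frac{\|x-y\|}h.$$

Suppose $r=r_j(x)\ge4h$, with subspace $W$. Take $y\in\mathbb B(x,r/4)$ and $v\in W$ with $\|v\|\le\sqrt{hr}/2$. Both $y$ and $y+v$ lie in $\mathbb B(x,r/2)$.

If $\delta_G(y,u)<r/2$, applying (4) at almost nearest graph points gives $\delta_G(y+v,u)\le\delta_G(y,u)+h$. Otherwise $\delta_G(y+v,u)\le\delta_G(y,u)+\|v\|\le2\delta_G(y,u)$. The same holds with the two points exchanged, so $\mu(y,y+v)\le\log2$.

Now **take $h$ as the unit of length**, and put $t_j=\max\{1,r_j/4\}$. Then $\mu(x,y)\le\|x-y\|$, and the functions $t_1\ge\dots\ge t_n\ge1$ are $1$-Lipschitz. For each $x$ and $j$, some $j$-dimensional $W$ satisfies

$$\mu(y,y+v)\le1\qquad\text{for } y\in\mathbb B(x,t_j(x)),\ v\in W,\ \|v\|\le\sqrt{t_j(x)}.\tag{5}$$

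For $M\ge1$, call $v$ *$M$-soft at $x$* if $\mu(y,y+\tau v)\le M$ for all $y\in\mathbb B(x,\|v\|^2)$ and $|\tau|\le1$. Let $K_x(M)$ be the set of sums of at most $M$ such vectors.

A vector is *harmless at $x$* if it lies in $K_x(C)$. The constant $C$ is enlarged a bounded number of times below. Vectors of bounded length are harmless, and so are bounded sums and multiples of harmless vectors.

**Lemma 1.** (a) If $\xi\in K_x(M)$, then $\mu(x,x+\xi)\le M^2$. (b) If $v'$ is $M$-soft at $x$, then $K_x(M)\subseteq K_{x+v'}(3M)$.

*Proof.* (a) Add the summands in order of increasing length. A summand with $\|v\|\le M$ costs at most $M$. Any other is added at a point within $M\|v\|\le\|v\|^2$ of $x$, so it also costs at most $M$.

(b) Let $v$ be $M$-soft at $x$. It suffices to show that $v/2$ is $3M$-soft at $x+v'$, which is clear if $\|v\|\le2$. Otherwise take $y\in\mathbb B(x,\|v\|^2/4)$ and $|\tau|\le1/2$.

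If $\|v'\|\le\|v\|$, then $y+v'\in\mathbb B(x,\|v\|^2)$, and softness of $v$ applies directly. If $\|v'\|>\|v\|$, then $y$ and $y+\tau v$ lie in $\mathbb B(x,\|v'\|^2)$. Each step of the path $y+v'\to y\to y+\tau v\to y+\tau v+v'$ then costs at most $M$. ∎

## Appendix B. Proofs

### B.1. Theorem 1

Put $R=2n+4$ and $\alpha=1/(1000R)$, and define

$$\rho_j=\alpha^jt_j,\qquad\ell_j=\alpha^j\sqrt{t_j},\qquad w_j=\prod_{i\ge j}t_i^{-1/2},$$

with $\rho_{n+1}=\ell_{n+1}=0$ and $w_{n+1}=1$. For $j\le n$ we have $\alpha^n\le\ell_j\le\rho_j$, $\ell_j^2\le\rho_j$, $\rho_{j+1}\le\alpha\rho_j$ and $\ell_{j+1}\le\alpha\ell_j$. Integrals over an affine subspace use its Lebesgue measure, which is counting measure for a point.

**Step 1: Tiles.** Let $A$ be an affine subspace of codimension $j-1<n$. Choose a maximal family of centers $o\in A$ with disjoint balls $\mathbb B(o,\rho_j(o)/4)$. The balls $\mathbb B(o,\rho_j(o))$ cover $A$.

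For each center, write $\rho=\rho_j(o)$ and $\ell=\ell_j(o)$. By a dimension count, the subspace in (5) contains a unit vector $v$ parallel to $A$. Cut $A$ into slabs of width $\ell$ normal to $v$. Each slab that meets $\mathbb B(o,\rho)$ defines a *tile* $b$, with data $\rho_b=\rho$, $\ell_b=\ell$ and $v_b=v$.

Let $Z_b$ be the part of the slab within $4R\rho_b$ of the axis $o+\mathbb Rv$. By averaging, choose $c_b$ on the axis and in the slab so that the hyperplane $A_b$ of $A$ through $c_b$ normal to $v_b$ satisfies

$$\int_{A_b\cap\mathbb B(c_b,4R\rho_b)}w_{j+1}\le\ell_b^{-1}\int_{Z_b}w_{j+1}.\tag{6}$$

Let $P_b$ be the orthogonal projection onto $A_b$. On $\mathbb R^n$, define

$$z_b(x)=(x-c_b)\cdot v_b,\qquad q_b(x)=\Big(\frac{\|P_bx-c_b\|^2}{\rho_b^2}+\frac{z_b(x)^2}{\ell_b^2}\Big)^{1/2}.$$

The value $q_b(x)$ depends only on the projection of $x$ onto $A$. For $x\in A$ we have $\|x-c_b\|\le q_b(x)\rho_b$. The tiles have three properties.

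- **(T1)** Every $x\in A$ has a tile with $q_b(x)\le2$ and $|z_b(x)|\le\ell_b$.
- **(T2)** On $\mathbb B(c_b,20R\rho_b)$, the ratios $\rho_j/\rho_b$ and $\ell_j/\ell_b$ lie in $[0.9,1.1]$, and $\ell_bv_b$ is $1$-soft.
- **(T3)** Every $x\in A$ has at most $C$ tiles with $q_b(x)\le R$ or $x\in Z_b$.

The first follows from the covering. The second follows from (5), because that ball lies within $0.03\,t_j(o)$ of $o$. The third follows from (T2) and the disjointness of the small balls, since each center contributes $O(R)$ relevant slabs.

Fix tiles for $\mathbb R^n$, then for each of their hyperplanes, and so on down to points.

**Step 2: Folds.** A *chain* from $A$ is a sequence $\mathbf b=(b_1,\dots,b_k)$, where $b_1$ is a tile of $A$ and $b_{i+1}$ is a tile of $A_{b_i}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define

$$q_{\mathbf b}=\max_{i\le k}q_{b_i},\qquad\theta_{\mathbf b}=\prod_{i\le k}\chi(q_{b_i}-2k),\qquad\Phi_{\mathbf b}(x)=P_{b_k}x+\theta_{\mathbf b}(x)z_{b_k}(x)v_{b_k}.$$

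For tiles $a,b$ of $A$, write $a\sim b$ if $q_b\le2$ at some point of $A_a\cap\mathbb B(c_a,R\rho_a)$. Set $S_A=A$ when $A$ is a point. Otherwise set

$$S_A=\bigcup_{\mathbf b=(b_1,\dots,b_k)}\ \bigcup_{a\sim b_1}\Phi_{\mathbf b}\big(S_{A_a}\cap\{q_{\mathbf b}\le2k+2\}\big).\tag{7}$$

A chain of length one fixes the points of $A$ with $q_b\le2$. So (T1) gives

$$S_{A_a}\cap\mathbb B(c_a,R\rho_a)\subseteq S_A\quad\text{for every tile }a\text{ of }A.\tag{8}$$

We prove three statements by induction on $\dim A$. They are trivial for a point.

- **(P1)** $\operatorname{dist}(x,S_A)\le2\ell_j(x)$ for all $x\in A$.
- **(P2)** For bounded $E\subset A$, $|S_A\cap E|\le C\int_{E^+}w_j$, where $E^+=A\cap\bigcup_{x\in E}\mathbb B(x,10R\rho_j(x))$.
- **(P3)** If $s\in S_A$ and a vector $\xi$ parallel to $A$ satisfies (9), then $\xi$ is harmless at $s$.

$$\xi\cdot(s'-s)\le\|s'-s\|^2+1\qquad\text{for all }s'\in S_A.\tag{9}$$

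For (P1), take $b$ from (T1). By induction, $S_{A_b}$ has a point within $2\ell_{j+1}(P_bx)\le3\alpha\ell_b$ of $P_bx$. This point lies in $S_A$ by (8), and $(1+3\alpha)\ell_b\le2\ell_j(x)$.

**Step 3: Geometry of a chain.** Let $s=\Phi_{\mathbf b}(p)$ with $p\in S_{A_a}$, as in (7). Write $A_0=A$, $A_i=A_{b_i}$ and $v_i=v_{b_i}$, and let $p_i$ be the projection of $p$ onto $A_i$. Since $q_{\mathbf b}(p)\le R-2$,

$$p_{i-1}-p_i=z_{b_i}(p)v_i,\qquad|z_{b_i}(p)|\le R\ell_{b_i},\qquad p_{i-1},p_i\in\mathbb B(c_{b_i},(R-2)\rho_{b_i}).$$

The point $s$ lies on the segment $[p_{k-1},p_k]$. Applying (T2) at $p_i$ gives $\rho_{b_{i+1}}\le2\alpha\rho_{b_i}$ and $\ell_{b_{i+1}}\le2\alpha\ell_{b_i}$. Hence the balls $\mathbb B(c_{b_i},R\rho_{b_i})$ are nested. Using (8) repeatedly, for $1\le i\le k$ we get

$$s\in\mathbb B(c_{b_i},(R-1)\rho_{b_i}),\qquad S_{A_i}\cap\mathbb B(c_{b_i},R\rho_{b_i})\subseteq S_A.\tag{10}$$

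Also, $a\sim b_1$ and (T2) give $\rho_{b_1}\le\frac54\rho_a$ and $\ell_{b_1}\le\frac54\ell_a$. Therefore

$$\|p-c_a\|\le3R\rho_a,\qquad\|s-c_a\|\le4R\rho_a.\tag{11}$$

**Step 4: Proof of (P2).** By (T3) at each level, each $p\in S_{A_a}$ generates at most $C$ points in (7). By (11), induction, (6) and (T2), the number of points generated from $a$ is at most

$$C\,\big|S_{A_a}\cap\mathbb B(c_a,3R\rho_a)\big|\le C\int_{A_a\cap\mathbb B(c_a,4R\rho_a)}w_{j+1}\le C\int_{Z_a}w_j.$$

If one of these points lies in $E$, then $Z_a\subseteq E^+$ by (11) and (T2). Summing over $a$ with (T3) proves (P2).

**Step 5: Proof of (P3).** Write $s=\Phi_{\mathbf b}(p)$. We may assume that $A_k$ is a point or that $q_{\mathbf b}(p)\le2k+1$. Indeed, if neither holds, then $s=p_k$. Appending a tile of $A_k$ with $q_{b_{k+1}}(p)\le2$ gives a chain with $q_{\mathbf b}(p)\le2(k+1)$. Its cutoff equals $1$ at $p$, so it produces the same $s$.

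*Components along the chain.* Let $\xi_i$ be the component of $\xi$ parallel to $A_i$. Fix $0\le i<k$ with $\xi_i\ne0$, and put $\ell=\ell_{b_{i+1}}$. Since $s\in A_i$, (P1) and (T2) give a point $s'\in S_{A_i}$ within $3\ell$ of $s+6\ell\,\xi_i/\|\xi_i\|$.

This point lies in $S_A$. For $i=0$ that is immediate, and for $i\ge1$ it follows from (10) and $9\ell\le\rho_{b_i}$. Then (9) gives $3\ell\|\xi_i\|\le81\ell^2+1$. As $\ell\ge\alpha^n$,

$$\|\xi_i\|\le C\ell_{b_{i+1}}\qquad(0\le i<k).\tag{12}$$

Thus $|\xi\cdot v_i|\le C\ell_{b_i}$ for $1\le i\le k$. By (10) and (T2), the vector $\xi-\xi_k=\sum_i(\xi\cdot v_i)v_i$ is harmless at $s$. If $A_k$ is a point, we are done.

*The remaining component.* Now $q_{\mathbf b}(p)\le2k+1$. Put $\ell=\ell_{b_k}$, $\theta=\theta_{\mathbf b}$ and $\Phi=\Phi_{\mathbf b}$. On $\mathbb B(p,\ell)$ we have

$$q_{\mathbf b}\le2k+2,\qquad|z_{b_k}|\le C\ell,\qquad\|\nabla\theta\|\le C/\ell,\qquad\|\nabla^2\theta\|\le C/\ell^2.$$

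So on this ball $\Phi$ is $C$-Lipschitz and $\|\nabla^2(\theta z_{b_k})\|\le C/\ell$. Define

$$\omega=D\Phi(p)^\top\xi=\xi_k+(\xi\cdot v_k)\big(\theta(p)v_k+z_{b_k}(p)\nabla\theta(p)\big).\tag{13}$$

This vector is parallel to $A$, and $\|\omega\|\le C\ell$ by (12).

If $p'\in S_{A_a}\cap\mathbb B(p,\ell)$, then $\Phi(p')\in S_A$. Apply (9) to it and expand $\Phi$ at $p$. Since $|\xi\cdot v_k|\le C\ell$, we obtain

$$\omega\cdot(p'-p)\le C(\|p'-p\|^2+1).$$

The same inequality holds when $\|p'-p\|>\ell$, because $\|\omega\|\le C\ell$. By induction, the component of $\omega/C$ parallel to $A_a$ is harmless at $p$. The other component is $O(\ell_a)v_a$, which is harmless at $p$ by (11) and (T2). Hence $\omega$ is harmless at $p$.

The path $p\to p_1\to\dots\to p_{k-1}\to s$ splits into boundedly many steps, each $1$-soft at its starting point by (T2). By Lemma 1(b), $\omega$ is harmless at $s$.

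Finally, $\nabla\theta(p)=\sum_{i\le k}\big(O(1/\ell_{b_i})v_i+O(1/\rho_{b_i})\big)$, and its coefficient in (13) is $O(\ell^2)$. Since $\ell^2\le\ell_{b_i}^2\le\rho_{b_i}$,

$$\omega-\xi_k=\sum_{i\le k}O(\ell_{b_i})v_i+O(1).$$

This is harmless at $s$. So $\xi_k$ is harmless at $s$, and therefore so is $\xi$.

**Step 6: Conclusion.** The set $S_*=S_{\mathbb R^n}$ is locally finite by (P2). If $s\in S_*$ and $\|x-s\|^2\le\operatorname{dist}(x,S_*)^2+1$, then $\xi=x-s$ satisfies (9). Returning to the original units, (P3) and Lemma 1(a) give

$$\|x-s\|^2\le\operatorname{dist}(x,S_*)^2+h^2\quad\Longrightarrow\quad\mu(x,s)\le C.\tag{14}$$

Also $\operatorname{dist}(x,S_*)\le2\alpha\sqrt h$ by (P1).

Let $S$ consist of the points of $S_*$ that are nearest to some point of $\mathbb X$. Then $|S|\le C\mathcal N_G(h)$ by (P2). If $s$ is nearest to $y\in\mathbb X$, (14) gives $\delta_G(s,G(y))\le Ch$. Hence $\|s-\bar s\|\le Ch$, and so $\delta_G(s,G(\bar s))\le Ch$.

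Any $x,s$ as in the theorem satisfy the hypothesis of (14). The definition of $\mu$ then gives $\delta_G(x,G(\bar s))\le Ch$. ∎

### B.2. Theorem 3 and Corollary 1

Constants may now depend on the problem. In Theorem 2, $h$ is proportional to $\beta$ for small $\beta$, so it suffices to bound $\mathcal N_{\pi^\star}(h)$.

**Case 1.** Include the facet hyperplanes of $\mathbb X$ among the cutting hyperplanes. Given $x$, choose $H_1,\dots,H_n$ greedily: $H_i$ is a nearest hyperplane whose normal is independent of the earlier normals. Put $\sigma_i=\operatorname{dist}(x,H_i)$.

The hyperplanes that meet the open ball of radius $\sigma_i$ about $x$ are all parallel to a subspace $T$ of dimension $n-i+1$. The chambers of $\mathbb X$ that meet this ball are connected through facets inside it. By continuity, their gain matrices agree on $T$. They therefore vanish on a common subspace $W\subseteq T$ of dimension at least $d-i+1$.

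A move along $W$ inside the ball preserves each closed chamber and its affine value. Thus

$$r_{d-i+1}(x)\ge\min\{1,\sigma_i/2\}\qquad(1\le i\le d).$$

The integrand is at most $Ch^{-m-d/2}\prod_{i\le d}\sigma_i^{-1/2}$. There are finitely many choices of $(H_1,\dots,H_d)$. For each, the signed distances are independent affine coordinates, so the product is locally integrable. This gives $O(h^{-(n+m)/2})$.

**Case 2.** As above, $r_d\ge\min\{1,\sigma_1/2\}$, and now $d\ge4$. For a small constant $\sigma_0>0$, the open ball of radius $\min\{\sigma_0,\sigma_2\}$ meets at most one hyperplane and two chambers. The directions parallel to that hyperplane and annihilated by both gains form a space of dimension at least $n-1-2m\ge2$. So $r_2\ge\min\{\sigma_0,\sigma_2\}/2$.

The integrand is at most

$$\frac{h^{2-n}}{r_2r_4}\le\frac{Ch^{2-n}}{(h+\sigma_1)(h+\sigma_2)}.$$

Integrating in the same coordinates gives $O(h^{2-n}\log^2(1/h))$.

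**Case 3.** We use two facts from van den Dries (1998). A definable map is $C^2$ off a closed definable set of lower dimension. The members of a definable family meet lines in a uniformly bounded number of intervals and points.

Let $Z\supseteq\partial\mathbb X$ be such an exceptional set for $\pi^\star$. On $\mathbb X\setminus Z$, let $\Pi(x)$ be the orthogonal projector onto the normal space of the graph at $(x,\pi^\star(x))$. For $0<t\le2$, put

$$E_t=Z\cup\{x\in\mathbb X\setminus Z:\|D\Pi(x)\|>1/t\}.$$

At each point of $E_t\setminus Z$, some entry of $\Pi$ has a partial derivative larger than $1/(Ct)$ in absolute value. The entries are bounded, so this persists along the corresponding coordinate line only on intervals of length $O(t)$. There are boundedly many such intervals on each line. By Fubini's theorem, $\operatorname{vol}E_t=O(t)$.

Thickening by $t$ in one coordinate adds volume $O(t)$, again by the bound on the number of intervals. Doing so in each coordinate in turn shows that the $t$-neighborhood of $E_t$ has volume $O(t)$.

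Let $x$ lie outside this neighborhood, with $h\le t\le1$. We claim that $r_d(x)\ge r:=\frac12h^{1/3}t^{2/3}$. This is trivial if $r\le h$ or if $\mathbb B(x,t)$ misses $\mathbb X$.

Otherwise $\Pi$ is $1/t$-Lipschitz on $\mathbb B(x,2r)\subset\mathbb X\setminus Z$. Take $\|y-x\|<r$ and $v\in\ker D\pi^\star(x)$ with $\|v\|\le\sqrt{hr}$. Starting at $(y,\pi^\star(y))$, follow the tangent field $(I-\Pi)(v,0)$ on the graph for unit time. Its speed is at most $r$, so the curve stays over $\mathbb B(x,2r)$. Since $\Pi(x)(v,0)=0$, it ends within $2r\|v\|/t\le h$ of $(y+v,\pi^\star(y))$. The kernel has dimension at least $d$, which proves the claim.

Outside the $t$-neighborhood, the integrand is therefore at most $Ch^{-n}(h/t)^{d/3}$. Summing over $t=2^ih\le1$ with $i\ge0$ gives

$$\mathcal N_{\pi^\star}(h)\le Ch^{-n}\sum_tt\,(h/t)^{d/3}.$$

The sum is $O(h^{d/3})$ for $d<3$, $O(h\log(1/h))$ for $d=3$, and $O(h)$ for $d>3$. ∎

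**Corollary 1.** We use the normal map parametrization of Robinson (1992). Put $g(x)=\nabla_uQ(x,\pi^\star(x))$ and $G=\pi^\star-g$. Then $G$ is continuous and piecewise affine, and $\pi^\star$ is its projection onto $\mathbb U$.

Let $u=\pi^\star(x)$ and $u'=\pi^\star(x')$. Optimality gives $g(x')\cdot(u'-u)\le0$, so

$$Q(x,u')-Q(x,u)\le(g(x)-g(x'))\cdot(u'-u)+C\|u'-u\|^2\le C\|G(x)-G(x')\|^2.$$

Apply Theorem 1 and Case 1 to $G$, with $\lambda\ge3L_J\operatorname{diam}(\mathbb X)h^{-3/2}$. Since $G$ is Lipschitz, $\|G(x)-G(\bar x_\iota)\|\le Ch$, and hence $\|u_\iota-\pi^\star(x)\|\le Ch$. For small $h$ the policy is feasible by Proposition 1, and its Bellman residual is $O(h^2)$. Take $h$ to be a small multiple of $\sqrt\beta$. ∎

### B.3. Remark 1

Scale the box so that its sides are at least $1$. Let $F:\mathbb R^n\to\mathbb X$ be the periodic, $1$-Lipschitz map obtained by reflecting in its facets. Run the construction for $G\circ F$ on all of $\mathbb R^n$. Choose the top-level centers on the period torus, and repeat all choices periodically.

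Then $S=F(S_*)\subset\mathbb X$ is finite, and (P2) on one period bounds its size. On a bounded box, $G\circ F$ belongs to the same class as $G$, so the estimates of Appendix B.2 apply.

Let $x\in\mathbb X$ and $F(s)\in S$ satisfy the hypothesis of Theorem 1. Write $F(s)=T(s)$ with $T$ in the reflection group, and put $x'=T^{-1}x$. Then $F(x')=x$, $\|x'-s\|=\|x-F(s)\|$ and $\operatorname{dist}(x',S_*)\ge\operatorname{dist}(x,S)$. By (14), $\delta_{G\circ F}(x',G(F(s)))\le Ch$. Applying $F$ gives $\delta_G(x,G(F(s)))\le Ch$. ∎

### B.4. Theorem 4

Let $\mathbb U$ be a large cube. In both problems $J_\varepsilon=J$.

If $x_\iota$ is selected at $x$, it is selected along the whole segment from $x$ to $x_\iota$, because its score decreases there at the largest possible rate. Write $r(x)=\|x-x_\iota\|$, and let $e(x)$ be the unit vector from $x$ toward $x_\iota$.

**Part 1.** Put $k=n-m+1$ and

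$$g_1(x)=\sum_{i\le k}\max\{x_i,0\},\qquad g=(g_1,x_{k+1},\dots,x_n),\qquad c(x,u)=g_1(x)+\|u-g(x)\|_1,$$

where subscripts other than $\iota$ now denote coordinates. The cost is convex, since $g_1+|u_1-g_1|=\max\{u_1,2g_1-u_1\}$. We have $\pi^\star=g$ and $J=g_1/(1-\gamma/2)$.

A $\beta$-optimal policy satisfies $\|\pi_{\mathcal D}-g\|\le h:=\beta(\max J+\eta)$. So $g$ varies by at most $2h$ on the part of each segment above that lies in $\mathbb X$. Put $\sigma=\sqrt h$, which we take small. If $g$ is affine on $\mathbb B(x,\sigma)\subset\mathbb X$ and $r(x)\ge\sigma$, then

$$\|Dg(x)e(x)\|\le2\sigma.\tag{15}$$

Define $E(x)=(J_\iota+\lambda r(x)-J(x))/\lambda$. Since $\lambda\ge2L_J$, this function is $\frac32$-Lipschitz and $r/2\le E\le3r/2$.

Fix $y\in[\frac14,\frac12]^n$, and let $y^0=(\sigma,\dots,\sigma,y_{k+1},\dots,y_n)$. If $r(y^0)\ge\sigma$, then (15) implies that the positive parts of the first $k$ coordinates of $e(y^0)$ sum to at least $1/3$. For $t=\min\{r(y^0),1/2\}$ we get

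$$t/3\le g_1(y^0+te(y^0))\le k\sigma+2h.$$

In either case $E(y^0)\le C\sigma$.

Consider the path with $x_i(\tau)=\max\{y_i-1+\tau,-\sigma\}$ for $i\le k$ and $x_i(\tau)=y_i$ for $i>k$, where $0\le\tau\le1$. It starts within $C\sigma$ of $y^0$ and ends at $y$.

Outside a set of times of measure at most $2k\sigma$, the map $g$ is affine on $\mathbb B(x(\tau),\sigma)$ and $\dot x=\nabla g_1$. At such times $J$ is nondecreasing, and the selected score touches the minimum score from above. So (15) gives $\dot E\le2\sigma$ at almost every such time with $E\ge3\sigma/2$. At the exceptional times, $\dot E\le C$. Hence $E(y)\le C\sigma$, and $r(y)\le C\sqrt h$.

On the positive orthant, $g$ is linear of rank $m$, and $\|g(y)-g(x_\iota)\|\le2h$. Each key therefore serves a volume at most $Ch^mh^{(n-m)/2}$ of $[\frac14,\frac12]^n$. This proves Part 1.

**Part 2.** Put $M=50n$ and $\kappa=1/(10npM)$. For $2\le k\le n$, define the layer

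$$Y_k=\{x\in\mathbb X:\ x_2>0,\ (k-1)\kappa x_2^p\le x_1<k\kappa x_2^p\}.$$

Let $g=(4k+x_k,0,\dots,0)$ on $Y_k$ and $g=0$ elsewhere, and take $c=\delta_g$. Then $J=0$ and $g$ is an optimal law. For every $\lambda$, the function $r$ is the distance to the set of keys. A $\beta$-optimal policy satisfies $\delta_g(x,\pi_{\mathcal D}(x))\le h:=\beta\eta$, which we take small.

The ranges of the pieces of $g$ are separated. So if $\mathbb B(y,2h)\subset Y_k$ and $y'\in\mathbb X$ selects the same key as $y$, then

$$|y'_k-y_k|\le4h,\qquad\operatorname{dist}(y',Y_k)\le h.\tag{16}$$

Put $\Lambda=Mh$, and let

$$\Sigma=\{x:\ x_1=0,\ x_2>0,\ 10h\le\kappa x_2^p\le20h,\ |x_i|\le\tfrac12\text{ for }i\ge3\}.$$

We claim that $r\le4\Lambda$ on $\Sigma$. Suppose instead that $r(x)>4\Lambda$ for some $x\in\Sigma$, and put $w=\kappa x_2^p$. The ball $\mathbb B(x,10\Lambda)$ lies in $\mathbb X\cap\{x_2>0\}$, and the layer boundaries move by at most $h$ across it.

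Thus (16) applies to every $y\in\mathbb B(x,3\Lambda)$ at height $y_1=(k-\frac12)w$, with $y'=y+\Lambda e(y)$. It gives $|e_k(y)|\le4h/\Lambda$. At that height and inside that ball, a move of length at most $\Lambda$ along coordinate $k$ therefore changes $r$ by at most $4h$.

Let $y$ be the point above $x$ at height $\frac32w$, and put $y'=y+\Lambda e(y)$. Then $r(y')=r(y)-\Lambda$, and $0\le y_1'\le3w$ by (16). Travel from $y$ to $y'$ by adjusting coordinate $k$ at height $(k-\frac12)w$, for $k=2,\dots,n$ in turn.

This path stays in $\mathbb B(x,3\Lambda)$, and its moves in height total at most $2nw\le40nh$. Since $r$ is $1$-Lipschitz, $\Lambda\le40nh+4nh$. This contradicts $M=50n$.

The keys therefore form a $4\Lambda$-cover of $\Sigma$, whose $(n-1)$-dimensional volume is of order $h^{1/p}$. Hence $|\mathcal D|=\Omega(h^{-(n-1-1/p)})$. ∎
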